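# Stationary Points of Performance Estimation Programs: Locally Optimal First-Order Methods Are Globally Optimal for Some Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Designing an optimal fixed-step first-order method by performance estimation is a nonconvex problem, yet local solvers are observed to return global optima. We explain this for smooth strongly convex minimization. Let initial and final accuracy each be measured by function value, distance, or gradient norm. In all nine resulting setups, every KKT point of the $N$-step design problem has exactly the globally optimal value of the $n$-step problem for some $n\le N$. The integer $n$ is a rank that can be read from the Lagrange multipliers. Conversely, every optimal shorter method gives a local minimizer. A local solver can therefore fail only by wasting whole gradient evaluations, and a rank condition certifies global optimality without branch-and-bound.

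## 1 Introduction

Performance estimation [2, 3] computes the worst case of a first-order method by semidefinite programming. Minimizing this worst case over the stepsizes has produced several of the best known methods [4, 5, 6]. The joint problem in the stepsizes and proof multipliers is nonconvex. The BnB-PEP methodology of Das Gupta, Van Parys, and Ryu [1] solves it by finding a feasible point, running a local solver, and then running spatial branch-and-bound.

However, the last stage is expensive and rarely changes the answer. In the running example of [1] with $N=25$, the local solve takes minutes and branch-and-bound takes over three days. The local solution is reported to be often optimal or nearly so. This raises a question: what else could the local solver have returned?

**Contribution.** We determine all locally optimal values of the design problem for smooth strongly convex functions. The result holds for every horizon, every condition number, and all nine standard setups, including the running example of [1]. Every KKT point can be pruned to a globally optimal method for a possibly shorter horizon, with the same value. We assume no sparsity of the multipliers, no sign conditions on the stepsizes, and no strong duality. For the gradient criterion, the proof also shows that unpruned KKT points have the sparsity and rank pattern observed in [1, §4.3].

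### 1.1 Prior work

Drori and Teboulle [2] and Taylor and Drori [6] made certain design problems convex by discarding inequalities. This says nothing about stationary points of the full problem. Kamri, Hendrickx, and Glineur [7] developed local design algorithms without global guarantees, and Kim, Ryu, and Das Gupta [8] omit branch-and-bound by default.

The closest work is by Grimmer, Jo, and Park [9]. They factor the multiplier matrix as an M-matrix to identify the unique *global* minimizers of three design problems for smooth convex functions. Our §5.3 uses a comparison of cumulative multipliers similar in spirit to theirs. We are not aware of a published classification of local minimizers or KKT points.

Several of our tools are borrowed. We follow Shu and Wang [10] in organizing the nine setups and in using transformed trajectory data. Drori and Taylor [11] linked stepsizes to orthogonality conditions. The hard function in §5.2 is of the zero-chain type of [12, 13], and we claim no novelty for exact function-value or distance complexities (see also [14] and the work of Drori cited there). Node elimination is Kron reduction [15]. The conclusion resembles the theorem of Baldi and Hornik [16] that critical points of linear networks arise from subsets of principal components.

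### 1.2 Organization

In §2, we state the problem and results. In §3, we view a KKT point as a flow on a graph. In §4, we show that this flow has one origin and one destination. In §5, we prune it and prove global optimality. In §6, we treat local minimizers. Two proofs are deferred to the appendix.

## 2 Background and problem setup

Write $[a:b]=\{a,\dots,b\}$. Let $\mathcal F_{\mu,L}$ be the class of $L$-smooth $\mu$-strongly convex functions. Without loss of generality, $L=1$, $x_\star=0$, and $f(x_\star)=0$. Throughout, $0<\mu<1$.

### 2.1 The design problem

**Methods and performance.** A fixed-step method $h\in\mathcal M_N$ is a real array generating

$$x_k=x_0-\sum_{j<k}h_{k,j}g_j,\qquad k\in[1:N],\tag{1}$$

where $g_j=\nabla f(x_j)$. The initial measure $\mathcal C$, evaluated at $x_0$, and the performance measure $\mathcal E$, evaluated at $x_N$, are each one of

$$\mathsf S=f(x),\qquad \mathsf D=\tfrac12\|x\|^2,\qquad \mathsf G=\tfrac12\|\nabla f(x)\|^2 .$$

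Let $\mathcal R(h)$ be the supremum of $\mathcal E/\mathcal C$ over all dimensions, $f\in\mathcal F_{\mu,1}$, and $x_0\ne0$. It is finite, and quadratics show that it is positive. Let $r_N=\inf_{h\in\mathcal M_N}\mathcal R(h)$.

**Interpolation.** Given triples $(x_i,g_i,f_i)$ for $i\in[0:N]\cup\{\star\}$, with the $\star$ triple zero, define

$$y_i=x_i-g_i,\qquad s_i=g_i-\mu x_i,\qquad \psi_i=(1-\mu)\big(f_i-\tfrac\mu2\|x_i\|^2\big)-\tfrac12\|s_i\|^2,$$

$$\ell_j(y)=\psi_j+\langle s_j\mid y-y_j\rangle,\qquad \Delta_{i,j}=\psi_i-\ell_j(y_i).$$

**Lemma 1** ([3, Theorem 4]). *The triples come from a function in $\mathcal F_{\mu,1}$ if and only if $\Delta_{i,j}\ge0$ for all $i,j$.*

**Dualization.** For $\nu\in\mathbb R$ and multipliers $\lambda_{i,j}\ge0$ with $i\neq j$, let

$$Z=\nu\,\mathcal C-\mathcal E-\sum_{i,j}\lambda_{i,j}\Delta_{i,j}.$$

View $\lambda$ as a flow with an edge $i\to j$ whenever $\lambda_{i,j}>0$, and write $\mathrm{in}_k$ and $\mathrm{out}_k$ for the totals at node $k$. Then $Z$ is independent of the $f_i$ exactly when

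$$\mathrm{out}_0-\mathrm{in}_0=\zeta:=\frac{\nu\mathbf 1_{\mathcal C=\mathsf S}}{1-\mu},\qquad \mathrm{in}_N-\mathrm{out}_N=\frac{\mathbf 1_{\mathcal E=\mathsf S}}{1-\mu},\qquad \mathrm{in}_k=\mathrm{out}_k\quad(0<k<N).\tag{2}$$

A *trajectory* of $h$ is a list of scalars satisfying (1), with $x_0,g_0,\dots,g_N$ arbitrary. The design problem is

$$\underset{h,\lambda,\nu}{\text{minimize}}\ \ \nu\qquad\text{subject to}\quad \lambda\ge0,\quad (2),\quad Z\ge0\text{ on all trajectories of }h.\tag{3}$$

The last constraint is a matrix inequality of order $N+2$. Every feasible point satisfies $\mathcal R(h)\le\nu$. For $(\mathcal C,\mathcal E)=(\mathsf D,\mathsf G)$, this is the problem of [1, §3] before Cholesky factorization, up to an invertible change of variables.

**Lemma 2.** *Let $h\in\mathcal M_N$, and regard the iterates as linear forms in $x_0,g_0,\dots,g_N$.*

*(a) If $x_N=x_0$, an arbitrarily small change of $h$ decreases $\mathcal R$.*

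*(b) If another pair of iterates coincide, then $h$ reduces to a shorter method with the same $\mathcal R$. The shorter method is a local minimizer of $\mathcal R$ if $h$ is.*

*(c) If the iterates are distinct, then $(h,\lambda,\mathcal R(h))$ is feasible for some $\lambda$.*

The proof is in §A.1.

### 2.2 Main results

At a KKT point of (3), the multiplier of the matrix inequality is positive semidefinite. It is therefore the Gram matrix of some vectors $x_0,g_0,\dots,g_N$.

**Theorem 1.** *Let $\mathcal C,\mathcal E\in\{\mathsf S,\mathsf D,\mathsf G\}$ and $N\ge1$. Let $(h,\lambda,\nu)$ be a KKT point of (3). Let $C$ be the connected component of node $0$ in the graph of $\lambda$, ignoring directions, and let*

$$n=\dim\operatorname{span}\{g_i: i\in C,\ 0\le i<N\}.$$

*Then $1\le n\le N$, $\nu=r_n$, and the infimum $r_n$ is attained. In particular, $h$ is globally optimal if $n=N$.*

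**Theorem 2.** *In each of the nine setups, every local minimizer of (3) is a KKT point. The values of $\mathcal R$ at its local minimizers on $\mathcal M_N$ are exactly those of $r_1,\dots,r_N$ that are attained.*

We prove Theorem 1 in §3–§5.

## 3 KKT points as flows

### 3.1 Optimality conditions

Call $0,\dots,N-1$ the *inner nodes* and $\star,N$ the *terminals*. Define $x_1,\dots,x_N$ by (1), and let the $f_i$ be the multipliers of (2), so that the Lagrangian is $\nu-Z$. Stationarity in $(\nu,\lambda)$ and complementarity give

$$\mathcal C=1,\qquad\mathcal E=\nu>0,\qquad\Delta_{i,j}\ge0,\qquad\lambda_{i,j}\Delta_{i,j}=0.$$

By Lemma 1, $\langle x_0\mid g_0\rangle>0$ and $\langle x_N\mid g_N\rangle>0$.

Let $V_k=\operatorname{span}(g_0,\dots,g_k)$ and $V_{-1}=\{0\}$. Let $\Pi_k$ be the projection onto $V_k$, and $\Pi_k^\perp=I-\Pi_k$. Stationarity in $h$ gives $\partial_{x_k}Z\perp V_{k-1}$. Complementarity of the matrix inequality gives $\partial_{g_k}Z=\sum_{j>k}h_{j,k}\partial_{x_j}Z$ and $\sum_k\partial_{x_k}Z=0$. Hence

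$$x_k\in x_0+V_{k-1},\quad \partial_{x_k}Z\perp V_{k-1},\quad \partial_{g_k}Z\perp V_k,\quad\partial_{g_N}Z=0,\quad \sum_{k=0}^N\partial_{x_k}Z=0.\tag{4}$$

Define

$$P_k=\sum_j\lambda_{k,j}(s_k-s_j),\qquad Q_k=\sum_i\lambda_{i,k}(y_k-y_i),\qquad \bar s=-P_\star,\qquad\bar y=-Q_\star .$$

The derivative of $\sum\lambda_{i,j}\Delta_{i,j}$ in $g_k$ is $Q_k-P_k$. Its derivative in $x_k$ is $P_k-\mu Q_k+(1-\mu)(\mathrm{in}_k-\mathrm{out}_k)g_k$, and these sum to zero when $\star$ is included. So (4) says the following.

- **(K1)** For inner $k$, we have $P_k,Q_k\perp V_{k-1}$ and $Q_k-P_k\perp V_k$. If $k=0$ and $\mathcal C=\mathsf G$, the last condition is replaced by $Q_0-P_0-\nu g_0\perp V_0$.
- **(K2)** If $\mathcal E=\mathsf G$, then $P_N+\mu w=Q_N+w\perp V_{N-1}$, where $w=g_N/(1-\mu)$. Otherwise $P_N=Q_N$ and $(1-\mu)P_N+z\perp V_{N-1}$, where $z=g_N$ for $\mathsf S$ and $z=x_N$ for $\mathsf D$.
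- **(K3)** $\bar s-\mu\bar y=\nu_0x_0-\mathbf 1_{\mathcal E=\mathsf D}x_N$, where $\nu_0=\nu\mathbf 1_{\mathcal C=\mathsf D}$.

With $\gamma=(1-\mu)^2$, we also have $s_N+\mu y_N=\gamma w$.

**Coordinates.** Write $\Pi^\perp_{m-1}g_m=\epsilon_me_m$ with $\epsilon_m\ge0$. Call $m$ *active* if $\epsilon_m>0$. Then $e_m$ is a unit vector, and otherwise we set $e_m=0$. Write $v^{(m)}=\langle v\mid e_m\rangle$ and $X_m=x_0^{(m)}$. Inequalities between vectors refer to these coordinates. In an active coordinate $m$, dropping the index,

$$(y_i,s_i)=(X,-\mu X)\quad(0\le i<m),\qquad (y_m,s_m)=(X-\epsilon,\ \epsilon-\mu X).\tag{5}$$

**Bypassing a node.** The identity

$$\Delta_{i,j}=\Delta_{i,k}+\Delta_{k,j}+\langle s_k-s_j\mid y_i-y_k\rangle\tag{6}$$

implies, for every node $k$,

$$-\langle P_k\mid Q_k\rangle=\sum_{i,j}\lambda_{i,k}\lambda_{k,j}\Delta_{i,j}\ge0.\tag{7}$$

In particular, $\langle\bar s\mid\bar y\rangle\le0$. Also, $\langle s_N\mid y_N\rangle=\Delta_{\star,N}+\Delta_{N,\star}\ge0$.

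To *bypass* a node $k$ with $\mathrm{in}_k=\mathrm{out}_k>0$, add $\lambda_{i,k}\lambda_{k,j}/\mathrm{in}_k$ to each $\lambda_{i,j}$ and delete the edges at $k$. This preserves (2). It adds $\lambda_{i,k}P_k/\mathrm{in}_k$ to $P_i$ and $\lambda_{k,j}Q_k/\mathrm{in}_k$ to $Q_j$. If $P_k=0$ or $Q_k=0$, then (7) shows that the new edges satisfy $\Delta_{i,j}=0$.

### 3.2 The last node

**Lemma 3.** *If $\mathcal E=\mathsf G$, then $N$ is active. Otherwise $P_N=Q_N=0$, $z\perp V_{N-1}$, and $N$ has no edge to an inner node. If $\mathcal E=\mathsf S$, then $\lambda_{\star,N}>0$.*

*Proof.* If $\mathcal E=\mathsf G$ and $w\in V_{N-1}$, then (K2) gives $\langle P_N\mid Q_N\rangle=\|Q_N+w\|^2+\mu\|w\|^2>0$, contradicting (7).

In the other cases, (7) and (K2) give $P_N=Q_N=0$ and $z\perp V_{N-1}$. For inner $j$, we have $\langle z\mid s_N-s_j\rangle=\langle z\mid g_N\rangle>0$. Also $\langle z\mid s_N\rangle\ge0$, since $z$ is a positive combination of $s_N$ and $y_N$. So $\langle z\mid P_N\rangle=0$ excludes edges to inner nodes. Finally, for $\mathcal E=\mathsf S$, the equation $Q_N^{(N)}=0$ reads $\lambda_{\star,N}X_N=\mathrm{in}_N\epsilon_N>0$. ∎

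If $\mathcal E=\mathsf D$, we bypass $N$ if it has edges, discard $g_N$, and redefine $e_N=x_N/\|x_N\|$.

### 3.3 Removing disconnected nodes

A function $u$ on the nodes is *forward harmonic* at $k$ if $\sum_j\lambda_{k,j}(u_k-u_j)=0$. It is *backward harmonic* at $k$ if $\sum_i\lambda_{i,k}(u_k-u_i)=0$. *Superharmonic* means that the sum is nonnegative. By (K1), $s^{(m)}$ is forward harmonic and $y^{(m)}$ is backward harmonic at all inner nodes above $m$.

**Lemma 4.** *(a) $N\in C$ unless $\mathcal E=\mathsf D$, and $\star\in C$ unless $\mathcal C=\mathcal E=\mathsf G$.*

*(b) If $m\notin C$ is an active inner node, then $g_i^{(m)}=0$ and $x_i^{(m)}=X_m$ for all $i\in C$.*

*(c) If $m\in C$ is an active inner node, then $Q_m^{(m)}\ge P_m^{(m)}>0$.*

*Proof.* Fix an active inner coordinate $m$ and a component $U$. Put $\hat s=s+\mu X$ and $\hat y=y-X$. Summation by parts gives

$$\sum_{k\in U}(\hat s_kP_k+\mu^2\hat y_kQ_k)=E_U+\tfrac12\sum_{k\in U}(\mathrm{out}_k-\mathrm{in}_k)(\hat s_k^2-\mu^2\hat y_k^2),$$

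where $E_U=\frac12\sum_{i,j\in U}\lambda_{i,j}[(s_i-s_j)^2+\mu^2(y_i-y_j)^2]$. The factor $\hat s_k^2-\mu^2\hat y_k^2$ vanishes when $g_k=0$. So the last sum has at most one nonzero term, the positive one with $k=m=0$. On the left, only $m$, $\star$, and $N$ contribute. Using (K2) and (K3),

$$\mathbf 1_{m\in U}\,\epsilon(P_m-\mu^2Q_m)\ \ge\ E_U+\mathbf 1_{\star\in U}\,\mu\nu_0X^2+\mathbf 1_{N\in U,\,\mathcal E=\mathsf G}\,\mu\gamma w^2.\tag{8}$$

Taking $U=C$ proves (b).

For (a), suppose $\star\notin C$. Since $X_0>0$, applying (8) with $m=0$ to the component of $\star$ excludes $\mathcal C=\mathsf D$. If also $N\notin C$, then (2) forces $\mathcal C=\mathsf G$, and $C$ is balanced and hence strongly connected. Then $y^{(0)}$ is constant on $C$, so $Q_0^{(0)}=0>P_0^{(0)}$, contradicting (8). Thus $N\in C$. By §3.2, $\mathcal E=\mathsf G$, and by (2), $\mathcal C=\mathsf G$.

Now suppose $N\notin C$ and $\mathcal E\ne\mathsf D$. Then $\star\in C$, so $\mathcal E=\mathsf G$, and the component $U$ of $N$ is balanced. Therefore

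$$\sum_{k\in U}\big(\langle s_k+\mu x_0\mid Q_k\rangle+\langle y_k-x_0\mid P_k\rangle\big)=2\sum_{i,j\in U}\lambda_{i,j}\Delta_{i,j}=0.$$

The inner terms vanish by (K1), while the term at $N$ is $-\gamma\|w\|^2$ by (K2). This is a contradiction.

For (c), the right side of (8) with $U=C$ is positive. Indeed, $E_C=0$ makes $g^{(m)}$ a nonzero constant on $C$, and then $\star\notin C$ and $w^{(m)}\ne0$. Since $Q_m^{(m)}\ge P_m^{(m)}$ by (K1), the claim follows. ∎

Delete the inner nodes outside $C$ and relabel. By (b), conditions (4) persist, with the same vectors $e_m$ at the remaining nodes. Exactly $n$ inner nodes are now active, and node $0$ is one of them. If $\star\notin C$, forget the node $\star$, and shift all $x_i$ and $f_i$ so that $y_N=0$ and $\psi_N=0$. This changes none of $\Delta,P,Q,\mathcal C,\mathcal E$.

The $e_m$ now span all the data. For $\mathcal E=\mathsf D$, this follows from the definition of $e_N$. Otherwise, a component $X$ of $x_0$ orthogonal to $V_N$ either vanishes by the shift or satisfies $(\nu_0+\mu\,\mathrm{in}_\star+\mu\,\mathrm{out}_\star)X=0$ by (K3).

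### 3.4 Paths and random walks

The *forward walk* leaves a node along an edge chosen in proportion to $\lambda$. The *backward walk* does the same along incoming edges. Paths may repeat nodes. By (2) and connectivity, every node of $C$ has a path from $\star$ or $0$, and a path to a terminal. If $\mathcal E=\mathsf G$ and $\star\in C$, it has a path to $\star$. So the maximum principle applies with boundary

$$B_k=[0:k]\cup\{\star,N\}.$$

Put $\omega_j=\epsilon_jQ_j^{(j)}$. For inner $j$, this is positive if $j$ is active and zero otherwise. For inner nodes $k<j$, (6) and (K1) give

$$\sum_i\lambda_{i,j}(\Delta_{j,k}-\Delta_{i,k})=\omega_j.\tag{9}$$

If $\Delta_{j,k}=0$, it follows that $j$ is inactive and that $\Delta_{i,k}=0$ for every edge $i\to j$. Induction backward along a path proves the following lemma.

**Lemma 5.** *Let $k$ be inner. If a path from $i$ to $k$ has interior outside $B_k$, then $\Delta_{i,k}=0$. The forward walk from an active inner node reaches a terminal before it reaches any lower node.*

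## 4 One origin and one destination

Let $\delta=\star$ if $\mathcal E=\mathsf D$, and $\delta=N$ otherwise.

**Proposition 1.** *(a) $x_0\ge0$ and $X_N>0$.*

*(b) Every terminal with an edge to an inner node has $y=0$ and $\psi=0$. If $\mathcal E=\mathsf G$, then $y_N=0$ and $s_N\ge0$.*

*(c) Every edge from an inner node to a terminal ends at $\delta$. Moreover, $\ell_\delta(0)=0$, and $s_\delta+\mu x_0$ is nonnegative with positive $N$-th coordinate.*

### 4.1 Function value and distance

Let $\mathcal E\ne\mathsf G$. Part (b) follows from Lemma 3. For an active inner $m$, the function $y^{(m)}$ is backward harmonic at all nodes above $m$. So its values lie in the convex hull of $0$, $X$, and $X-\epsilon$. Since $Q_m^{(m)}>0$, we must have $X-\epsilon>0$ and a path from $\star$ to $m$ through higher inner nodes. Hence

$$0\le y^{(m)}\le X_m,\qquad \Delta_{\star,m}=0.\tag{10}$$

This settles $\mathcal E=\mathsf D$.

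For $\mathcal E=\mathsf S$, the proof of Lemma 3 gives $X_N\ge\epsilon_N>0$ and $\ell_N(0)=0$. Thus $\bar y\ge0$ and $\bar s=\nu_0x_0+\mu\bar y\ge0$, and (7) forces $\bar y=0$. The $N$-th coordinate of $\bar y$ then shows that no inner node has an edge to $\star$. Finally, $s_N^{(m)}=-\mu y_N^{(m)}\in[-\mu X_m,0]$ for inner $m$, and $s_N^{(N)}+\mu X_N=\epsilon_N$.

### 4.2 Gradient norm

Let $\mathcal E=\mathsf G$. It suffices to show that $y_N=0$ and, if $\star\in C$, that $\bar y=0$. Indeed, then $\psi_N=0$ and $X_N=\epsilon_N$. The condition $Q_m^{(m)}>0$ gives $X_m>y_m^{(m)}>0$, so $y\ge0$ and $s_N=\gamma w\ge0$. Also $\bar y^{(N)}=0$ excludes edges from inner nodes to $\star$. We may therefore assume $\star\in C$.

**Lemma 6.** *In each active coordinate $m$, the following hold.*

*(a) $X\ge0$, and $y_i\le X$ and $s_i\ge-\mu X$ for all $i$. If $X=0$, then $y_N<0$.*

*(b) If $y_N<0$ or $m=N$, then $w>0$, $s_N>0$, and $\Delta_{N,m}=0$.*

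*(c) If $y_N>0$, then $\bar y>0$.*

*(d) If $s_N<0$, then $y_N>0$ and some path from $\star$ to $m$ has interior outside $B_m$.*

*Proof.* For $m=N$, (K3) reads

$$(\nu_0+\mu\,\mathrm{in}_\star+\mu\,\mathrm{out}_\star)X=(\lambda_{\star,N}+\mu\lambda_{N,\star})\epsilon.$$

So $0\le\mu X<\epsilon$, and the claims follow from (5).

Let $m<N$. Then $w=-Q_N=-P_N/\mu$, and the values of $y$ and $s$ are averages of their values on $B_m$. Since $Q_m>0$, we have $\min(0,y_N)<y_m<X$.

If $y_N\le0$, then $y$ is minimal at $N$, so $w\ge0$ and $s_N=\gamma w-\mu y_N\ge0$. Both inequalities are strict if $y_N<0$. If $y_N\ge0$, then $X>0$. If $y_N>0$, then $y>0$ on $B_m\setminus\{\star\}$, which gives (c).

If $X<0$, then $y_N<0$, $\bar y<0$, and $\bar s\ge0$, contradicting (K3). If $y_N>X$, the maximum principle gives $w<0$, and hence $s_N<-\mu X$. If $s_N<-\mu X$, it gives $w>0$, and hence $y_N>X$. So neither holds, which proves (a).

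In (b), $P_N<0<s_N$, and $s_m$ is the only boundary value that can exceed $s_N$. So some path from $N$ to $m$ has interior outside $B_m$, and Lemma 5 applies. In (d), we have $y_N>0$ and hence $\bar s>0$, while $s_m$ is the only boundary value that can be positive. ∎

If $\mathcal C\ne\mathsf D$, then $\bar s=\mu\bar y$, so (7) gives $\bar y=0$. By (c), $y_N\le0$. By (b) and $\langle s_N\mid y_N\rangle\ge0$, we get $y_N=0$.

### 4.3 Gradient norm from initial distance

The remaining case, $(\mathcal C,\mathcal E)=(\mathsf D,\mathsf G)$, is the running example of [1]. Here the flow is balanced and $\bar s=\nu x_0+\mu\bar y$. We must rule out sign changes among the coordinates of $y_N$.

**Preliminaries.** Write $\eta_m=y_N^{(m)}$, $\sigma_m=s_N^{(m)}$, and

$$\Sigma_k=\langle\Pi_ks_N\mid\bar y\rangle,\qquad t_k=\Delta_{\star,k}-\Delta_{N,k}=\langle s_k\mid y_N\rangle-\psi_N,$$

$$a_k=-\mu\langle\Pi_k^\perp x_0\mid y_N\rangle-\psi_N,\qquad b_k=a_k+\langle\Pi_ks_N\mid y_N\rangle .$$

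Let $p^k_{j,i}$ be the probability that the forward walk from $j$ first meets $B_k$ at $i$, and put $p_{k,i}=p^{k-1}_{k,i}$. Harmonicity of $\Pi_{k-1}s$ gives

$$s_k=\sum_{0\le i<k}p_{k,i}s_i+p_{k,N}\Pi_{k-1}s_N-(p_{k,\star}+p_{k,N})\,\mu\Pi_{k-1}^\perp x_0+\epsilon_ke_k,\tag{11}$$

$$t_k=\sum_{0\le i<k}p_{k,i}t_i+p_{k,\star}a_{k-1}+p_{k,N}b_{k-1}+\epsilon_k\eta_k.\tag{12}$$

The sums vanish for active $k$, by Lemma 5.

Let $u$ be backward superharmonic at all inner nodes, with $u_\star=0$. Stopping the backward walk at the terminals gives $\sum_i\lambda_{i,\star}u_i\ge c\,u_N$, where $c>0$ does not depend on $u$. By Lemma 6(a), $Q_k\ge0$ for inner $k$, so

$$\bar y\ge c\,y_N.\tag{13}$$

Next take $u_i=\psi_i+\mu\langle x_0\mid y_i\rangle$, for which $\sum_i\lambda_{i,k}(u_k-u_i)=\omega_k$. Since $\psi_i=0$ on edges $i\to\star$, we get $-c\,a_{-1}\le\mu\langle x_0\mid\bar y\rangle$. The right side is nonpositive by (7), so $a_{-1}\ge0$.

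The next lemma is proved in §A.2.

**Lemma 7.** *Let $k$ be an active inner node with $\bar y^{(k)}>0$. If $t_i\ge0$ for all $i\in[0:k]$, then $\Sigma_k\le0$.*

**Induction.** Let $\pi_k$ be the probability that the forward walk from $N$ reaches $\star$ before $[0:k]$. It is nonincreasing in $k$, and $\pi_{-1}=1$. Put $d_k=b_k-\pi_ka_k$. We claim that for $k<N$,

$$t_i,\sigma_i\ge0\quad(0\le i\le k),\qquad\Sigma_k\le0,\qquad a_k\ge0,\qquad d_k\ge0,$$

with $d_k>0$ if $\eta_i<0$ for some $i\le k$. This holds for $k=-1$.

Assume the claim for $k-1$, so that $b_{k-1}\ge0$. If $k$ is inactive, then $t_k\ge0$ by (12), the quantities $a,b,\Sigma$ are unchanged, and $d_k\ge d_{k-1}$. If $k$ is active, then

$$a_k=a_{k-1}+\mu X_k\eta_k,\qquad d_k=b_{k-1}-\pi_ka_{k-1}+\big(\sigma_k+(1-\pi_k)\mu X_k\big)\eta_k .$$

*Case $\eta_k\ge0$.* By (12), $t_k\ge\epsilon_k\eta_k$. If $\sigma_k<0$, Lemmas 5 and 6(d) give $\eta_k>0$ and $t_k\le0$, which is impossible. So $\sigma_k\ge0$, $a_k\ge0$, and $d_k\ge d_{k-1}$.

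*Case $\eta_k<0$.* Lemma 6(b) gives $\sigma_k>0$, $t_k\ge0$, and $P_N^{(k)}<0$. Let $\beta$ be the probability that the forward walk from $N$ first meets $[0:k]\cup\{\star\}$ at $k$. Strict subharmonicity of $s^{(k)}$ at $N$ gives

$$\sigma_k+(1-\pi_k)\mu X_k<\beta\epsilon_k.$$

The Markov property gives $\pi_{k-1}=\pi_k+\beta(p_{k,\star}+p_{k,N}\pi_{k-1})$. Using $t_k\ge0$ in (12), we obtain

$$d_k>b_{k-1}-\pi_ka_{k-1}-\beta(p_{k,\star}a_{k-1}+p_{k,N}b_{k-1})=(1-\beta p_{k,N})\,d_{k-1}\ge0 .$$

In both cases, $\Sigma_k=\Sigma_{k-1}+\sigma_k\bar y^{(k)}\le0$. This is immediate if $\bar y^{(k)}\le0$, and it follows from Lemma 7 otherwise. By (13), $b_k\le a_k$. In the second case, $0<d_k\le(1-\pi_k)a_k$ then gives $a_k>0$. The induction is complete.

**The last coordinate.** We have $\Delta_{\star,N}=t_N=b_{N-1}+\epsilon_N\eta_N$. If $\eta_N>0$, then $\bar s^{(N)}>0$, so $\lambda_{\star,N}>0$ and $t_N=0$, a contradiction. Hence $\eta_N\le0$, and

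$$\Delta_{N,\star}+\Delta_{\star,N}=(b_{N-1}-a_{N-1})+\sigma_N\eta_N\le0 .$$

Thus $t_N=\eta_N=0$, so $b_{N-1}=0$ and $d_{N-1}\le0$. By the strictness claim, $y_N\ge0$. Now (13) gives $\bar y\ge0$, then (7) gives $\bar y=0$, and (13) gives $y_N=0$. We have proved Proposition 1.

## 5 Pruning and global optimality

### 5.1 Constructing an $n$-step method

**Removing inactive nodes.** Let $j$ be the highest inactive inner node, so $j>0$. By Lemma 5, each inner node above $j$ has edges only to higher nodes or to $\delta$.

If no terminal has an edge to $j$, then all edges into $j$ come from lower nodes. So $Q_j\in V_{j-1}$, and $Q_j=0$ by (K1).

Otherwise, Proposition 1(b) gives $\ell_j(0)=0$, and Lemma 5 gives $\ell_i(0)=0$ for every edge $j\to i$ with $i<j$. At the point $v=\Pi_j^\perp x_0$, these affine functions all equal $-\mu\|v\|^2$. For inner $k\ge j$,

$$\sum_i\lambda_{k,i}\big(\ell_k(v)-\ell_i(v)\big)=\langle P_k\mid v-y_k\rangle=\epsilon_kP_k^{(k)}\ge0,$$

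with equality at $k=j$. For $k>j$, it follows that $\ell_k(v)\ge\ell_\delta(v)$. By Proposition 1, $\ell_\delta(v)>-\mu\|v\|^2$. The equality at $j$ therefore forces all edges out of $j$ to end at lower inner nodes. So $P_j\in V_{j-1}$, and $P_j=0$.

In either case, bypass and delete $j$. This changes $P_i$ or $Q_i$ only for inner $i<j$, and only by vectors orthogonal to $V_i$. So (K1)–(K3), Lemma 5, and Proposition 1 persist, and $\mathrm{out}_\star$ is unchanged. Repeat until all inner nodes are active, and label the nodes $0,\dots,n$.

**Feasibility.** By (4), the remaining data follow some method $\hat h\in\mathcal M_n$. The $m$-th coordinate of the data is a trajectory $z^m$ of $\hat h$. Together with the constant trajectory $\mathbf 1$, given by $x\equiv1$ and $g\equiv0$, these span all trajectories. (For $\mathcal E=\mathsf D$, the variable $g_n$ does not occur.)

By (4), the bilinear form of $Z$ vanishes between $z^m$ and any trajectory with $x_0=\dots=x_m$ and $g_0=\dots=g_{m-1}=0$. This includes $\mathbf 1$ and all $z^{m'}$ with $m'\ge m$. By symmetry, every $z^m$ lies in the kernel of $Z$.

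It remains to check that $Z(\mathbf 1)\ge0$. If $\mathcal E=\mathsf D$, then $\mathbf 1$ is a multiple of $z^n$. If $\star$ was removed, then $Z(\mathbf 1)=0$ by translation invariance. Otherwise $Z(\mathbf 1)$ depends on $\lambda$ only through $\mathrm{out}_\star$, so it keeps its original nonnegative value. Hence $\mathcal R(\hat h)\le\nu$.

**Structure.** Every forward walk from an inner node now climbs to $\delta$. So for inner $k$, and for $l>k$ or $l=\delta$,

$$\Pi_k(s_k-s_l)=c_ke_k,\qquad c_k=P_k^{(k)}/\mathrm{out}_k>0.\tag{14}$$

For $0\le i<k$, (6) then gives $\Delta_{i,l}\ge c_k\epsilon_k>0$. Thus the edges leaving inner nodes form the path $0\to1\to\dots\to n-1\to\delta$.

It remains to show that $r_n\ge\nu$.

### 5.2 Lower bound for function value and distance

Let $\Psi=\max_i\ell_i$, taken over the inner nodes, $\delta$, and $\star$. Define

$$f(x)=\frac\mu2\|x\|^2+\frac1{1-\mu}\min_y\Big\{\Psi(y)+\frac12\|(1-\mu)x-y\|^2\Big\}.$$

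Then $f\in\mathcal F_{\mu,1}$ interpolates the data at these nodes. Moreover, $\nabla f(x)=s+\mu x$ whenever $(1-\mu)x=y+s$ with $s\in\partial\Psi(y)$.

Let $k<n$ and $x\in x_0+V_{k-1}$. We claim that $\nabla f(x)\in V_k$. Take the decomposition $(y,s)$ for $\Psi_k=\max_{0\le i\le k}\ell_i$. Since $s\in\operatorname{conv}(s_0,\dots,s_k)$, we have $s+\mu x\in V_k$, $y\in x_0+V_k$, and $y^{(k)}\ge y_k^{(k)}$. It suffices to show that $\Psi(y)=\Psi_k(y)$. For $l>k$ or $l=\delta$, (14) gives

$$\ell_k(y)-\ell_l(y)=\Delta_{k,l}+c_k\big(y^{(k)}-y_k^{(k)}\big)\ge0 .$$

For $\mathcal E=\mathsf S$, we must also dominate $\ell_\star=0$. By §4.1, $\ell_i=\langle s_i\mid\cdot\rangle$ for all $i$, and $s_i^{(m)}\le0$ for $m\ne i$. Let $J=\{m:y^{(m)}>0\}$, which contains $n$, and let $y^+$ be the positive part of $y$. Then

$$\sum_{i\in J}\lambda_{\star,i}\ell_i(y)\ge\sum_{i\in J}\lambda_{\star,i}\langle s_i\mid y^+\rangle\ge\langle\bar s\mid y^+\rangle\ge0 .$$

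Since $\lambda_{\star,n}>0$, some $\ell_i(y)$ with $i\in J$ is nonnegative. This proves the claim.

Every $n$-step method therefore outputs a point of $x_0+V_{n-1}$. By Lemma 3, the minimum of $\mathcal E$ on that set is $\nu$. Hence $r_n\ge\nu$.

### 5.3 Lower bound for gradient norm

Let $\theta_k=\lambda_{k,k+1}$ in the pruned flow, and suppose $r_n<\nu$. By Lemma 2, after padding with isolated nodes, there is a feasible point $(h',\lambda',\nu')$ of horizon $n$ with $\nu'<\nu$.

Let $q(s_0,y_0)$ be the value of $\mathcal C$ on scalars when $\psi_0=0$. In all three cases, $q$ is a nonnegative quadratic form with positive coefficients. Raise $\nu'$ to $\nu$, and if $\mathcal C=\mathsf S$, add $(\nu-\nu')/(1-\mu)$ to $\lambda'_{0,\star}$. The resulting form satisfies $Z'\ge(\nu-\nu')q$ on trajectories of $h'$.

**Test trajectories.** Any list $y_0,\dots,y_n$ can be realized by choosing the $g_i$ in turn. Take $y\ge0$ with $y_n=0$, and put $\tau(y)=\sum_i(\lambda'_{i,n}+\lambda'_{i,\star})y_i$. Below, $Q$ is computed with $\lambda'$. We have $s_n=(1-\mu)g_n$ and $0\le-Q_n\le\tau$. Maximizing over $g_n$ gives

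$$Z'=\nu q-\tfrac12g_n^2-\sum_{i=0}^ns_iQ_i\ \le\ \nu q+\tfrac\gamma2\tau^2-\sum_{i=0}^{n-1}s_iQ_i,\qquad\sum_{i=0}^{n-1}Q_i=\tau-\zeta y_0.\tag{15}$$

For the pruned flow and its trajectories $z^k$ with $k<n$, this bound is an equality by (K2), and both sides are zero.

Let $u_i^k$ be the probability that the backward $\lambda'$-walk from $i$ reaches $[0:k]$ before a terminal, and let $\Theta_k=\tau(u^k)$. We show that $\Theta_k<\theta_k$ for all $k<n$.

**First step.** For $y=y_0u^0$ and any $s_0$, (15) becomes

$$Z'\le\nu q(s_0,y_0)+\zeta s_0y_0+\tfrac\gamma2\tau^2-s_0\tau,\qquad y_0=\tau/\Theta_0 .$$

Take $s_0,\tau>0$ from $z^0$. The right side is zero when $\Theta_0=\theta_0$, and it decreases in $\Theta_0$. Since $Z'>0$, we get $\Theta_0<\theta_0$.

**Intermediate steps.** Let $0<k<n$. Take $x_0=1$, $g_i=0$ for $i<k$, and $y=(1-t)u^{k-1}+tu^k$ with $t\in[0,1]$. Then $\tau=(1-t)\Theta_{k-1}+t\Theta_k$, and (15) becomes

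$$Z'\le\Phi(\tau)-(1-y_k)Q_k,\qquad\Phi(\tau)=\nu q(-\mu,1)+\mu(\tau-\zeta)+\tfrac\gamma2\tau^2 .$$

The Markov property gives $0\le u^k-u^{k-1}\le(1-u_k^{k-1})u^k$, so $1-y_k\ge1-\tau/\Theta_k$. Apply the identity in (15) to $y-u^{k-1}$. Its terms with $i<k$ are nonpositive and those with $i>k$ vanish, so $Q_k\ge\tau-\Theta_{k-1}$. Therefore

$$0\le Z'\le\Phi(\tau)-(1-\tau/\Theta_k)(\tau-\Theta_{k-1}).$$

For $z^k$, scaled so that $x_0=1$, we have $\tau=\theta_ky_k$ and $Q_k=\tau-\theta_{k-1}>0$. Hence $\theta_{k-1}<\tau<\theta_k$ and

$$\Phi(\tau)=(1-\tau/\theta_k)(\tau-\theta_{k-1}).$$

If $\Theta_{k-1}<\theta_{k-1}$ and $\Theta_k\ge\theta_k$, this value of $\tau$ makes $Z'<0$. So $\Theta_k<\theta_k$ by induction.

**Last step.** Take $x_0=1$, $g_i=0$ for $i<n$, and $g_n=1$. Then

$$Z'\le\nu q(-\mu,1)-\tfrac12-\mu\zeta+\Theta_{n-1}.$$

This trajectory is a multiple of $z^n$, so the right side is zero when $\Theta_{n-1}$ is replaced by $\theta_{n-1}$. Hence $Z'<0$, a contradiction. We have proved Theorem 1.

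When $n=N$, nothing is pruned, and §5.1 also gives the following corollary.

**Corollary 1.** *Let $\mathcal E=\mathsf G$ and $n=N$. Then $Z$ has rank at most one, and $\lambda$ is supported on the $3N+2$ edges of the forms $\star\to i$, $i\to i+1$, and $N\to i$, where the last form includes $i=\star$.*

## 6 Local minimizers

We now prove Theorem 2.

**Local minimizers are KKT points.** The constraints of (3) are a polyhedron and a smooth matrix inequality. So a local minimizer has Fritz John multipliers $(\vartheta,G)\ne0$, where $\vartheta\ge0$ multiplies the objective and $G\succeq0$. As in §3.1, they give interpolable data with $\mathcal C=\vartheta$. If $\vartheta=0$, then $x_0=x_\star$, all iterates and gradients vanish, and $G=0$. Hence $\vartheta>0$.

**Every locally optimal value is some $r_n$.** Let $h$ be a local minimizer of $\mathcal R$. By Lemma 2(a) and (b), it reduces to a local minimizer with distinct iterates and the same value. By Lemma 2(c), this gives a local minimizer of (3). Theorem 1 applies.

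**Every attained $r_n$ occurs.** Let $\hat h\in\mathcal M_n$ be optimal, with $n<N$. Let $h$ query $x_0$ and then the points $x_0+jTg_0$ for $j\in[1:N-n]$, ignore the extra gradients, and run $\hat h$. Then $\mathcal R(h)=r_n$. We show that $h$ is a local minimizer when $T$ is large.

Given $h'$ near $h$, answer each extra query $x$ with $g_0+\frac{1+\mu}2(x-x_0)$. The extra queries become $x_0+T_jg_0$ with $T_j$ near $jT$. The other iterates follow a method $\hat h'$ near $\hat h$.

Take any instance for $\hat h'$ with $\|g_0\|=1$. Its data are bounded independently of $T$. With $\alpha=(1-\mu)/2$, the extra nodes have

$$y_j=y_0+\alpha T_jg_0,\qquad s_j=s_0+\alpha T_jg_0 .$$

Assign them $\psi_j=\alpha^2T_j^2/2$, and put $T_i=0$ at the other nodes. For a pair involving an extra node,

$$\Delta_{i,j}=\tfrac12\alpha^2(T_i-T_j)^2+O(T)>0 .$$

By Lemma 1, this is an instance for $h'$. So $\mathcal R(h')\ge\mathcal R(\hat h')\ge r_n$. ∎

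## 7 Conclusion

For smooth strongly convex minimization, the nonconvexity of method design has a simple description. Suboptimal local minimizers can occur, but each performs exactly like an optimal method with fewer steps. At an exact KKT point, connectivity of the multipliers and linear independence of the gradients certify global optimality.

Our results concern exact KKT points of (3). They give no error bound for approximate ones, and they do not cover stationary points created by Cholesky factorization. We have not treated $\mu=0$, mixed criteria, or nonconvex function classes. The argument also needs every stepsize to be free, so it does not apply to the momentum-free methods of [1, §6.1].

## References

[1] S. Das Gupta, B. P. G. Van Parys, and E. K. Ryu. Branch-and-bound performance estimation programming: A unified methodology for constructing optimal optimization methods. arXiv:2203.07305, 2022.

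[2] Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: A novel approach. *Mathematical Programming*, 145, 2014.

[3] A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161, 2017.

[4] D. Kim and J. A. Fessler. Optimized first-order methods for smooth convex minimization. *Mathematical Programming*, 159, 2016.

[5] D. Kim and J. A. Fessler. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. *Journal of Optimization Theory and Applications*, 188, 2021.

[6] A. B. Taylor and Y. Drori. An optimal gradient method for smooth strongly convex minimization. *Mathematical Programming*, 199, 2023.

[7] Y. Kamri, J. M. Hendrickx, and F. Glineur. Numerical design of optimized first-order algorithms. arXiv:2507.20773, 2025.

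[8] H. Kim, E. K. Ryu, and S. Das Gupta. A domain-specific harness for end-to-end automation of optimization research. arXiv:2608.07407, 2026.

[9] B. Grimmer, S. Jo, and C. Park. On minimax optimality and uniqueness of fixed-step first-order methods for smooth convex optimization. arXiv:2609.07671, 2026.

[10] K. Shu and A. L. Wang. A unified theory of H-duality in first-order methods. arXiv:2609.03281, 2026.

[11] Y. Drori and A. B. Taylor. Efficient first-order methods for convex minimization: A constructive approach. *Mathematical Programming*, 184, 2020.

[12] Y. Drori. The exact information-based complexity of smooth convex minimization. *Journal of Complexity*, 39, 2017.

[13] Y. Drori and A. B. Taylor. On the oracle complexity of smooth strongly convex minimization. *Journal of Complexity*, 68, 2022.

[14] P. Vernimmen, F. Glineur, B. Goujaud, and A. B. Taylor. Limited-memory first-order methods: Identification, reconstruction, H-duality and application to optimized methods. arXiv:2611.21611, 2026.

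[15] F. Dörfler and F. Bullo. Kron reduction of graphs with applications to electrical networks. *IEEE Transactions on Circuits and Systems I*, 60, 2013.

[16] P. Baldi and K. Hornik. Neural networks and principal component analysis: Learning from examples without local minima. *Neural Networks*, 2, 1989.

[17] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

## A Appendix

### A.1 Proof of Lemma 2

For (a), replace the output by $x_0-tg_0$ with small $t>0$. This contracts each of $\mathsf S,\mathsf D,\mathsf G$ by a uniform factor below one.

For (b), let $x_i=x_j$ with $i<j$. If $j<N$, delete row $j$ of $h$ and merge column $j$ into column $i$. If $j=N$, truncate the method at $i$. Every small perturbation of the shorter method comes from a small perturbation of $h$ that keeps rows $i$ and $j$ equal.

For (c), Lemma 1 expresses $\mathcal R(h)$ as a semidefinite program whose dual is (3) with $h$ fixed. Apart from the semidefinite cone, its constraints are affine. So strong duality and dual attainment hold if some feasible Gram matrix is positive definite [17, Theorem 28.2].

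Consider scalar lists $(x_0,g_0,\dots,g_k)$ for which $x_\star,x_0,\dots,x_k$ are distinct and all difference quotients of $g$ lie in $(\mu,1)$. These form a nonempty open set, by induction on $k$. Indeed, a small perturbation makes $x_{k+1}$ distinct from the earlier points. Piecewise linear interpolation, extended with slope $(1+\mu)/2$, then supplies $g_{k+1}$. Each list comes from a function in $\mathcal F_{\mu,1}$. A rescaled direct sum of $N+2$ linearly independent lists gives the required Gram matrix. ∎

### A.2 Proof of Lemma 7

Suppose $\Sigma_k>0$. Define

$$\tilde s_j=s_j-\sum_{i=0}^kp^k_{j,i}s_i,\qquad \kappa=\sum_j\lambda_{\star,j}\sum_{i=0}^kp^k_{j,i},\qquad K=\sum_j\lambda_{\star,j}p^k_{j,N}.$$

Call a path *high* if its interior avoids $B_k$.

**Step 1.** *If $\Delta_{\star,j}=0$ and there is a high path from $\star$ to $j$, then $\langle\tilde s_j\mid\bar y\rangle\le0$.*

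Let $J=\{i\in[0:k]:\Delta_{\star,i}=0\}$. Since $t_i\ge0$, we also have $\Delta_{N,i}=0$ on $J$. We claim that

$$D(l,j)=\Delta_{l,j}-\sum_{i\in J}p^k_{j,i}\Delta_{l,i}\ge0\qquad\text{for all nodes }l,j.$$

This is clear if $l$ is a terminal, if $j\in B_k$, or if $j$ is active. In the remaining cases, $l$ is inner and $j>k$ is inactive.

- If $l\le j$, then $\langle P_j\mid y_l-y_j\rangle=0$, so $D(l,\cdot)$ is forward harmonic at $j$.
- If $l>j$, then $D(\cdot,j)$ is backward superharmonic at $l$, by (9).

A negative minimum of $D$ therefore persists when $j$ moves along any outgoing edge in the first case, or $l$ moves back along any incoming edge in the second. Moving along shortest paths eventually brings one of them to $\star$, a contradiction.

For $j$ as in the statement, Lemma 5 shows that $p^k_{j,i}>0$ with $i\in[0:k]$ implies $i\in J$. If $\Delta_{\star,i}=0$ and $l\to\star$ is an edge, then $\Delta_{l,i}=-\langle s_i\mid y_l\rangle$. Hence $\langle\tilde s_j\mid\bar y\rangle=-\sum_l\lambda_{l,\star}D(l,j)\le0$.

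**Step 2.** We have $\sum_j\lambda_{\star,j}\tilde s_j=K\Pi_ks_N+\Pi_k^\perp(\bar s+\mu\kappa x_0)$. So Step 1 gives

$$K\Sigma_k+(\nu+\mu\kappa)\langle\Pi_k^\perp x_0\mid\bar y\rangle+\mu\|\Pi_k^\perp\bar y\|^2\le0.\tag{16}$$

Since $k$ is active and $P_k^{(k)}>0$, we can write $s_k=p_{k,N}\Pi_ks_N-\mu\Pi_k^\perp x_0+c'e_k$ with $c'>0$. By (16), $\langle s_k\mid\bar y\rangle>0$, so $k\notin J$. Thus no high path leads from $\star$ to $k$, and

$$\bar s^{(k)}=K\sigma_k-\mu\kappa X_k.\tag{17}$$

The left side is positive, so $K>0$. Then (16) gives $\langle\Pi_k^\perp x_0\mid\bar y\rangle<0$.

**Step 3.** Let $j\in[k+1:N]$ be the least node lying on a high path from $\star$ to a terminal. It exists because $K>0$. By minimality and Lemma 5, $\Delta_{\star,j}=0$ and $p_{j,\star}+p_{j,N}>0$.

*We claim that $\bar y^{(m)}>0$ for every active $m\in[k+1:j]$.*

By minimality of $j$, the numbers $K$ and $\kappa$ are unchanged when $B_k$ is replaced by $B_{m-1}$. Since $s^{(m)}$ is forward superharmonic outside $B_{m-1}$,

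$$\bar s^{(m)}\ge K\sigma_m-\mu\kappa X_m.\tag{18}$$

Suppose $\bar y^{(m)}\le0$. Note that $X_k>0$ by Lemma 6(a). Put $v=X_ky^{(m)}-X_my^{(k)}$ and $\bar v=\sum_i\lambda_{i,\star}v_i\le0$. The function $v$ is nonnegative on $B_k\setminus\{N\}$ and backward superharmonic outside $B_k$.

If $X_m>0$, then $\bar v<0$, so $v_N<0$ by the minimum principle. If $X_m=0$, then $v_N<0$ by Lemma 6(a). In both cases $v$ is minimal at $N$, so $X_kQ_N^{(m)}-X_mQ_N^{(k)}\le0$.

By (K2), $w^{(k)}=-Q_N^{(k)}$ and $w^{(m)}\ge-Q_N^{(m)}$. For $m=N$, the latter uses $P_N^{(N)}\ge0$, which follows from $\sigma_N>0$. Hence $X_kw^{(m)}-X_mw^{(k)}\ge0$, and $s_N=\gamma w-\mu y_N$ gives $X_k\sigma_m-X_m\sigma_k>0$. By (17) and (18),

$$\mu\bar v=X_k\bar s^{(m)}-X_m\bar s^{(k)}\ge K(X_k\sigma_m-X_m\sigma_k)>0,$$

a contradiction.

**Step 4.** For active $m$ with $k<m<j$, Lemmas 5 and 6(d) and the minimality of $j$ give $\sigma_m\ge0$. With Steps 2 and 3, this yields

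$$\Sigma_{j-1}>0,\qquad\langle\Pi_{j-1}^\perp x_0\mid\bar y\rangle<0 .$$

Let $W$ be the set of nodes outside $B_k$ with no high path to a terminal. These nodes are inactive, and upward induction with (11) gives $\tilde s_i=0$ on $W$. By minimality of $j$, every $i$ with $k<i<j$ and $p_{j,i}>0$ lies in $W$. So (11) gives

$$\langle\tilde s_j\mid\bar y\rangle=p_{j,N}\Sigma_{j-1}-(p_{j,\star}+p_{j,N})\,\mu\langle\Pi_{j-1}^\perp x_0\mid\bar y\rangle+\epsilon_j\bar y^{(j)}>0 .$$

This contradicts Step 1. ∎
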